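# A Short Proof of the Wasserstein Bounds on the Expected Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives one short proof of the four main theorems of Rodríguez-Gálvez, Bassi, Thobaben, and Skoglund [1], which bound the expected generalization error of a Lipschitz loss by Wasserstein distances. The hypotheses and constants are unchanged. The proof reads a double integral of the loss in its two orders: one order gives a Wasserstein estimate, and the other evaluates the integral exactly. It needs no duality theorem, no auxiliary copy of the hypothesis, and no separate argument for the randomized-subsample setting. As a by-product, the single-letter bound of the standard setting is shown to be at least as tight as every other bound in the family.

## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be a *dataset* of independent samples with common law $P_Z$. A *learning algorithm* is a kernel $P_{W|S}$ that draws a hypothesis $W\in\mathcal W$ from it. Given a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, the *population risk* and the *generalization error* are

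$$
\mathscr L_{P_Z}(w)\triangleq\int\ell(w,z)\,dP_Z(z),\qquad
\mathrm{gen}(w,s)\triangleq\mathscr L_{P_Z}(w)-\frac1n\sum_{i=1}^n\ell(w,z_i).
$$

The quantity to be bounded is $\overline{\mathrm{gen}}(W,S)\triangleq\mathbb E[\mathrm{gen}(W,S)]$.

This is the *standard setting*. The *randomized-subsample setting* of [2] builds $S$ from a supersample $\tilde S=(\tilde Z_1,\dots,\tilde Z_{2n})\sim P_Z^{\otimes 2n}$ and an independent uniform vector $U\in\{0,1\}^n$. The algorithm receives only the samples $Z_i=\tilde Z_{i+U_in}$. Hence each held-out sample $\bar Z_i=\tilde Z_{i+(1-U_i)n}$ has law $P_Z$ and is independent of $W$.

In [3, 4], the expected generalization error is bounded through mutual information. These bounds were refined to single samples in [5] and to random subsets in [6, 7]. Bounds through the Wasserstein distance appear in [8–11]. Then, in [1], single-letter and random-subset Wasserstein bounds are established in both settings. Later work sharpens the first of them by averaging over the sample index [12], surveys the area [13], and treats hierarchically sampled data [14].

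The proof in [1] consists of seven arguments, one for each inequality. Each constructs a conditionally independent copy of $W$ and invokes Kantorovich–Rubinstein (KR) duality. The four randomized-subsample arguments also insert a term of mean zero, split the result by the triangle inequality, and estimate the training and held-out parts separately.

The contributions of this note are as follows:

- It proves all of these inequalities with one identity and one estimate (§3.3). The factor $2$ of the randomized-subsample setting comes from an equality, so the centering and splitting steps disappear.
- It deduces that none of the other bounds improves on the standard single-letter bound (Proposition 1).
- It removes the first-moment condition that [1] uses implicitly through KR duality (Appendix A).

The ingredients have precedents. The decomposition into single samples is from [5]. Decoupling two variables conditionally on a third underlies the lemma of Zhou, Tian, and Liu [15] and the conditioning technique of [16]. These are the closest methods to the present one, and both concern mutual information. Averaging the loss over a training sample and its held-out partner is a classical symmetrization device; see [17] and [18, Lemma 18] for related identities. The estimate is the well-known elementary half of KR duality [19], and couplings are also used directly for generalization bounds in [20].

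## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$ and $\tilde S_i=(\tilde Z_i,\tilde Z_{i+n})$. For $j\subseteq[n]$, the vectors $S_j$ and $U_j$ keep the coordinates in $j$, and $j^c=[n]\setminus j$. The point mass at $z$ is $\delta_z$.

A regular conditional law of $W$ given $Y$ is denoted by $P_{W|Y}$. The symbol $\varnothing$ stands for a constant random variable, so $P_{W|\varnothing}=P_W$. A random variable *determines* another if the latter is a measurable function of it.

### 2.2 Necessary definitions and remarks

**Definition 1.** The *Wasserstein distance* between probability measures $P$ and $Q$ on a metric space $(\mathcal W,\rho)$ is

$$
\mathbb W(P,Q)\triangleq\inf_\pi\int\rho(w,w')\,d\pi(w,w'),
$$

where $\pi$ ranges over the couplings of $P$ and $Q$.

**Assumption 1.** The metric space $(\mathcal W,\rho)$ is complete and separable, and $|\ell(w,z)-\ell(w',z)|\le L\rho(w,w')$ for all $w,w',z$.

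For the statements to have meaning, $\ell$ is taken to be measurable, each $\ell(w,\cdot)$ to be $P_Z$-integrable, and $\overline{\mathrm{gen}}(W,S)$ to exist.

**Remark 1.** The duality lemma in [1] is stated for laws with a finite first moment. The proof in §3.3 is likewise written for $\mathbb E[\rho(W,w_0)]<\infty$, where $w_0\in\mathcal W$ is fixed. All its integrals of the loss then converge absolutely, because $|\ell(w,z)|\le|\ell(w_0,z)|+L\rho(w,w_0)$. The condition has no other use there, and Appendix A removes it.

## 3 Expected Generalization Error Bounds

The bounds are stated in §3.1 and §3.2, with the theorem numbers of [1]. They are proved together in §3.3, and §3.4 records two consequences.

### 3.1 Standard setting

Under Assumption 1, the full-dataset bound of [11] reads

$$
|\overline{\mathrm{gen}}(W,S)|\le L\,\mathbb E\big[\mathbb W(P_{W|S},P_W)\big].\tag{1}
$$

Its single-letter and random-subset forms are the following.

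**Theorem 1** ([1]). *Under Assumption 1,*

$$
|\overline{\mathrm{gen}}(W,S)|\le\frac Ln\sum_{i=1}^n\mathbb E\big[\mathbb W(P_{W|Z_i},P_W)\big].\tag{2}
$$

**Theorem 2** ([1]). *Take $J$ uniform among the $m$-element subsets of $[n]$ and independent of $(W,S)$, and take $R$ independent of $(S,J)$. Under Assumption 1,*

$$
|\overline{\mathrm{gen}}(W,S)|\le L\,\mathbb E\big[\mathbb W(P_{W|S,R},P_{W|S_{J^c},R})\big],\tag{3}
$$

$$
|\overline{\mathrm{gen}}(W,S)|\le\frac Lm\,\mathbb E\Big[\sum_{i\in J}\mathbb W(P_{W|S_{J^c},Z_i,R},P_{W|S_{J^c},R})\Big].\tag{4}
$$

Here and below, a kernel involving $J$ is the kernel for a fixed subset $j$, evaluated at $j=J$.

### 3.2 Randomized-subsample setting

In this setting, [1] obtains under Assumption 1 the full-dataset bound

$$
|\overline{\mathrm{gen}}(W,S)|\le2L\,\mathbb E\big[\mathbb W(P_{W|\tilde S,U},P_{W|\tilde S})\big],\tag{5}
$$

together with two further theorems.

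**Theorem 3** ([1]). *Under Assumption 1,*

$$
|\overline{\mathrm{gen}}(W,S)|\le\frac{2L}n\sum_{i=1}^n\mathbb E\big[\mathbb W(P_{W|\tilde S_i,U_i},P_{W|\tilde S_i})\big].\tag{6}
$$

**Theorem 4** ([1]). *Take $J$ uniform among the $m$-element subsets of $[n]$ and independent of $(W,\tilde S,U)$, and take $R$ independent of $(\tilde S,U,J)$. Under Assumption 1,*

$$
|\overline{\mathrm{gen}}(W,S)|\le2L\,\mathbb E\big[\mathbb W(P_{W|\tilde S,U,R},P_{W|\tilde S,U_{J^c},R})\big],\tag{7}
$$

$$
|\overline{\mathrm{gen}}(W,S)|\le\frac{2L}m\,\mathbb E\Big[\sum_{i\in J}\mathbb W(P_{W|\tilde S,U_{J^c},U_i,R},P_{W|\tilde S,U_{J^c},R})\Big].\tag{8}
$$

**Example 1 (Memorization).** Let $n=1$, $\mathcal Z=\mathcal W$, $\ell=\rho$, and $W=Z_1$, with $R$ constant. Both sides of each of (1)–(8) equal $\mathbb E[\rho(Z_1,\bar Z_1)]$, so none of the constants can be lowered.

### 3.3 Proof of the theorems

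Put $t_i\triangleq\mathbb E[\ell(W,Z_i)]$ and $g_i\triangleq\mathbb E[\mathscr L_{P_Z}(W)]-t_i$, so that $\overline{\mathrm{gen}}(W,S)=\frac1n\sum_ig_i$. For a random variable $Y$, consider

$$
\Lambda_i(Y)\triangleq\mathbb E\Big[\int\ell(w,Z_i)\,dP_{W|Y}(w)\Big]=\mathbb E\Big[\int\ell(W,z)\,dP_{Z_i|Y}(z)\Big].\tag{9}
$$

The equality is Fubini's theorem: given $Y$, both brackets have conditional mean $\iint\ell\,dP_{W|Y}\,dP_{Z_i|Y}$.

*The first form gives the estimate.* For every $z$ and every coupling $\pi$ of $P$ and $Q$,

$$
\Big|\int\ell(\cdot,z)\,dP-\int\ell(\cdot,z)\,dQ\Big|\le\int|\ell(w,z)-\ell(w',z)|\,d\pi\le L\int\rho\,d\pi.
$$

Take the infimum over $\pi$, substitute $(z,P,Q)=(Z_i,P_{W|X},P_{W|Y})$, and take expectations:

$$
|\Lambda_i(X)-\Lambda_i(Y)|\le L\,\mathbb E\big[\mathbb W(P_{W|X},P_{W|Y})\big].\tag{10}
$$

*The second form gives the value.* In the following three cases $P_{Z_i|Y}$ is explicit, and it is substituted into (9):

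$$
\begin{array}{l|c|c}
\text{The variable }Y & P_{Z_i|Y} & \Lambda_i(Y)\\ \hline
\text{determines }Z_i & \delta_{Z_i} & t_i\\
\text{is independent of }Z_i & P_Z & t_i+g_i\\
\text{determines }\tilde S_i\text{ and is independent of }U_i & \tfrac12(\delta_{Z_i}+\delta_{\bar Z_i}) & t_i+g_i/2
\end{array}
$$

The last row uses $\delta_{\tilde Z_i}+\delta_{\tilde Z_{i+n}}=\delta_{Z_i}+\delta_{\bar Z_i}$ and $\mathbb E[\ell(W,\bar Z_i)]=t_i+g_i$. Thus, whenever $X$ determines $Z_i$, inequality (10) says that

$$
\boxed{\;|g_i|\le cL\,\mathbb E\big[\mathbb W(P_{W|X},P_{W|Y})\big]\;}\tag{11}
$$

with $c=1$ for $Y$ in the second row and $c=2$ for $Y$ in the third.

Every distance in (1)–(8) is of this form. For fixed $j$ and $i\in j$, the variables are read off from the statements:

$$
\begin{array}{c|l|l|c}
\text{Bound} & X & Y & c\\ \hline
(1) & S & \varnothing & 1\\
(2) & Z_i & \varnothing & 1\\
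(3) & (S,R) & (S_{j^c},R) & 1\\
(4) & (S_{j^c},Z_i,R) & (S_{j^c},R) & 1\\
(5) & (\tilde S,U) & \tilde S & 2\\
(6) & (\tilde S_i,U_i) & \tilde S_i & 2\\
(7) & (\tilde S,U,R) & (\tilde S,U_{j^c},R) & 2\\
(8) & (\tilde S,U_{j^c},U_i,R) & (\tilde S,U_{j^c},R) & 2
\end{array}
$$

Average (11) over $i\in j$, and then over $j$ according to the law of $J$, taking $J=[n]$ where no subset appears. A uniform element of $J$ is uniform on $[n]$, so the left side becomes $\frac1n\sum_i|g_i|\ge|\overline{\mathrm{gen}}(W,S)|$. The right side becomes the stated bound, since $J$ is independent of $(S,R)$, respectively of $(\tilde S,U,R)$. ∎

**Remark 2.** If the kernels in Theorems 2 and 4 are read as conditioned on $J$ as well, apply (11) under the law given $J=j$. This conditioning preserves both the joint law of the hypothesis and the data, and the independence of $R$ from the data.

### 3.4 Other information measures and comparison of the bounds

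The geometry of $\mathcal W$ entered the estimate only in (10). Changing that step recovers Corollaries 1–4 of [1].

**Corollary 1.** *Replace the Lipschitz condition by $\ell\in[a,b]$. Then (1)–(8) hold with $L\,\mathbb W(P,Q)$ replaced by $(b-a)\mathrm{TV}(P,Q)$, where $\mathrm{TV}(P,Q)\triangleq\sup_A|P(A)-Q(A)|$. They also hold with $(b-a)\Psi(D_{\mathrm{KL}}(P\|Q))$ in its place, where $\Psi(x)\triangleq\sqrt{\min\{x/2,\,1-e^{-x}\}}$.*

*Proof.* For $f=\ell(\cdot,z)$,

$$
\Big|\int f\,dP-\int f\,dQ\Big|=\Big|\int_a^b\big(P(f>t)-Q(f>t)\big)\,dt\Big|\le(b-a)\mathrm{TV}(P,Q).
$$

Use this instead of the coupling estimate. The second claim follows from the Pinsker and Bretagnolle–Huber inequalities [21, 22], which together state that $\mathrm{TV}(P,Q)\le\Psi(D_{\mathrm{KL}}(P\|Q))$. ∎

Since (11) holds for every Lipschitz loss, it can also be maximized over the loss. Appendix B does so and obtains the following comparison.

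**Proposition 1.** *Let $\mathcal W$ be complete and separable, and let $\mathbb E[\rho(W,w_0)]<\infty$. For all $X,Y,c$ as in (11),*

$$
\mathbb E\big[\mathbb W(P_{W|Z_i},P_W)\big]\le c\,\mathbb E\big[\mathbb W(P_{W|X},P_{W|Y})\big].
$$

*Consequently, (2) has the smallest right side among (1)–(8).*

The comparisons of (2) with (1), and with (3) for constant $R$, are due to [1, Proposition 1]. The cases with $c=2$ do not appear there.

## 4 Discussion

In [1, §3.2.1], the randomized-subsample setting requires extra steps because the training and held-out risks are different functions of $w$, and both depend on $U$. Here the Wasserstein estimate is applied to the single function $\ell(\cdot,Z_i)$ in every case. The held-out sample appears only when (9) is evaluated.

The two settings therefore differ in just one respect, the law $P_{Z_i|Y}$. Forgetting a training sample moves the expected loss across the whole generalization gap. Forgetting only which member of its pair was used moves it exactly halfway, which accounts for the factor $2$.

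### 4.1 Limitations

**Extent of the simplification.** Theorem 1 taken alone already has proofs of a few lines [1, 12], which follow the argument of [10]. For that case, §3.3 is the same computation with KR duality replaced by Definition 1, and no more is claimed. The larger savings are that Theorems 3 and 4 become as direct as Theorem 1, and that the random-subset bounds need no arguments of their own.

**Scope of the comparison.** Proposition 1 orders the Wasserstein bounds only. It does not order their relative-entropy relaxations, and a looser bound may be easier to evaluate for a given algorithm.

## Appendix A: Generality of the results

This appendix proves (1)–(8) without the moment condition of Remark 1. That condition served only for absolute convergence, so §3.3 already covers bounded Lipschitz losses for any law of $W$. It remains to approximate $\ell$ by such losses.

Subtracting $\ell(w_0,z)$ from $\ell(w,z)$ changes $\mathrm{gen}(W,S)$ by the integrable, mean-zero variable $\mathrm{gen}(w_0,S)$. One may therefore assume $|\ell(w,z)|\le Lr(w)$, where $r(w)\triangleq\rho(w,w_0)$. For $\epsilon>0$, set

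$$
\chi_\epsilon(w)\triangleq\max\{0,\,1-\epsilon\log(1+r(w))\},\qquad
\ell_\epsilon(w,z)\triangleq\chi_\epsilon(w)\ell(w,z).
$$

Then $|\ell_\epsilon|\le Le^{1/\epsilon}$. Moreover, if $r(w)\le r(w')$,

$$
\begin{aligned}
|\ell_\epsilon(w,z)-\ell_\epsilon(w',z)|
&\le\chi_\epsilon(w')\,|\ell(w,z)-\ell(w',z)|+|\ell(w,z)|\,|\chi_\epsilon(w)-\chi_\epsilon(w')|\\
&\le L\rho(w,w')+Lr(w)\,\epsilon\,\frac{r(w')-r(w)}{1+r(w)}\\
&\le(1+\epsilon)L\rho(w,w').
\end{aligned}
$$

Hence (1)–(8) hold for $\ell_\epsilon$ with Lipschitz constant $(1+\epsilon)L$.

The generalization error of $\ell_\epsilon$ is $\chi_\epsilon(W)\,\mathrm{gen}(W,S)$, and $\chi_\epsilon\uparrow1$ as $\epsilon\downarrow0$. By monotone convergence for the positive and negative parts, its expectation tends to $\overline{\mathrm{gen}}(W,S)$. The Wasserstein terms do not depend on the loss, so the bounds pass to the limit. ∎

## Appendix B: Proof of Proposition 1

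This is the only place where KR duality is used, and Theorems 1–4 do not depend on it. For laws $P,Q$ with finite first moments on a complete separable metric space, it states that

$$
\mathbb W(P,Q)=\sup_f\Big\{\int f\,dP-\int f\,dQ\Big\},
$$

where $f$ ranges over the $1$-Lipschitz functions [19, Remark 6.5]. One may require $f(w_0)=0$.

The supremum can be restricted to a sequence $f_1=0,f_2,\dots$ that does not depend on $P$ or $Q$. To see this, fix a countable dense set $D\subseteq\mathcal W$. The restrictions to $D$ of the admissible functions form a subset of the separable metrizable space $\mathbb R^D$, so they have a countable dense subfamily. For $1$-Lipschitz functions, convergence on $D$ implies convergence everywhere. The integrals then converge, since the functions are dominated by $\rho(\cdot,w_0)$.

Choose a version of $P_{W|Z_i=z}$ with a finite first moment for every $z$, and let

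$$
d_k(z)\triangleq\int f_k\,dP_W-\int f_k\,dP_{W|Z_i=z}.
$$

Let $k_N(z)$ be the first index maximizing $d_k(z)$ over $k\le N$. The loss $\ell(w,z)\triangleq f_{k_N(z)}(w)$ is measurable, is $1$-Lipschitz in $w$, and vanishes at $w_0$. For this loss, (11) gives

$$
\mathbb E\Big[\max_{k\le N}d_k(Z_i)\Big]=g_i\le c\,\mathbb E\big[\mathbb W(P_{W|X},P_{W|Y})\big].
$$

The maxima are nonnegative and increase to $\mathbb W(P_{W|Z_i},P_W)$ as $N\to\infty$, so monotone convergence proves the inequality. Averaging over $i$ and $j$ as in §3.3 proves the final assertion. ∎
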